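# Population-level summaries in semiparametric repeated measures models: a direct proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maity, Apanasovich and Carroll found the limiting distribution of a kernel plug-in estimator of population-level quantities in repeated measures models with missing responses. Their argument rests on asymptotic expansions of the estimated model components. We give a self-contained proof that needs no such expansions. A weighted integral of the estimating equations is added to the estimator, with the weight chosen so that the expected linear error cancels exactly. The remaining terms are controlled by second moments in one Hilbert space.

## 1. Introduction

We study the estimation of a population mean or probability from a semiparametric model for repeated measures. A typical example is the Kenya hemoglobin study, in which measurement $k$ on child $j$ of family $i$ is modeled as
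$$Y_{ijk}=X_{ijk}^\top\beta_0+\theta_0(Z_{ij})+e_{ijk},\tag{1.1}$$
with Gaussian errors correlated within families. The proportion of children whose hemoglobin exceeds a given level is an average involving both $\beta_0$ and the unknown function $\theta_0$.

In general, a cluster has responses $\widetilde Y$, covariates $\widetilde X$ and $\widetilde Z=(Z_1,\dots,Z_m)$, and conditional loglikelihood $\mathcal L\{\widetilde Y,\widetilde X,\theta_0(Z_1),\dots,\theta_0(Z_m),\mathcal B_0\}$, where $\mathcal B_0\in\mathbb R^p$. The responses are missing at random, and $\delta$ indicates that they are observed. The target and its estimator are
$$\kappa_0=E\,\mathcal F\{\widetilde X,\widetilde Z,\theta_0(Z_1),\dots,\theta_0(Z_m),\mathcal B_0\},$$
$$\widehat\kappa_{\rm semi}=n^{-1}\sum_{i=1}^n\mathcal F\{\widetilde X_i,\widetilde Z_i,\widehat\theta(Z_{i1}),\dots,\widehat\theta(Z_{im}),\widehat{\mathcal B}\}.$$

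The limiting distribution of $\widehat\kappa_{\rm semi}$ is Theorem 2.1 of Maity, Apanasovich and Carroll [5]; the case $m=1$ is in Maity, Ma and Carroll [6]. The only proof we know is the sketch in [5]. It takes from Lin and Carroll [4] an expansion of $\widehat{\mathcal B}$ and a pointwise expansion of $\widehat\theta$ with remainder $o_p(n^{-1/2})$. It then differentiates $\widehat\theta$ in $\mathcal B$ and reduces the resulting double sums. Most of the difficulty lies in the two expansions.

Our proof omits all of these steps. Write the estimating equations as $\Psi_n(\widehat x)=0$, where $\widehat x$ is the estimation error. Then
$$\widehat\kappa_{\rm semi}=\widehat\kappa_{\rm semi}+\langle y_h,\Psi_n(\widehat x)\rangle$$
for any weight $y_h$. We choose $y_h$ so that the right side, as a function of the error, has expected derivative exactly zero at the bandwidth $h$ actually used. One Taylor expansion then gives the theorem from the crude rate $\|\widehat x\|=O_p\{(nh)^{-1/2}\}$. That rate follows from the contraction principle. The only probabilistic tools are Chebyshev's inequality and the central limit theorem.

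The ingredients have precedents. Correcting a functional by a Riesz representer is standard; see Newey [7]. Chen, Liao and Sun [1] let the representer depend on the smoothing parameter in sieve estimation. Van der Laan, Benkeser and Cai [9] derive plug-in efficiency from the score equations solved by an undersmoothed fit. Our bandwidth-scaled Sobolev norm, and its use to bound random sums, come from spline theory; see Eggermont and LaRiccia [3] and Shang and Cheng [8]. Fixed point arguments for nonparametric score equations appear in Cox and O'Sullivan [2] and Yu, Park and Mammen [10]. What we add is their combination for the kernel equations of [4, 5].

Section 2 states the result, and Section 3 checks its conditions for (1.1). Section 4 is a brief discussion. The proof is in the Appendix.

## 2. The general model and the main result

### 2.1. Estimation of the model components

Subscripts $j\theta$ and $\mathcal B$ denote derivatives in $\theta(Z_j)$ and $\mathcal B$, and $\mathcal L_{jk\theta}$ is the second derivative in $\theta(Z_j)$ and $\theta(Z_k)$. Omitted arguments are the true values. Let $K_h(z)=h^{-1}K(z/h)$. At convergence, the backfitting algorithm of [5, Section 2.1] yields a function $\theta$, a local slope $\theta_1$ and a vector $\mathcal B$ such that, for every $z$,
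$$\begin{aligned}0=\sum_{i,j}{}&\delta_iK_h(Z_{ij}-z)\{1,(Z_{ij}-z)/h\}^\top\\&\times\mathcal L_{j\theta}\{\widetilde Y_i,\widetilde X_i,\theta(Z_{i1}),\dots,\theta(z)+\theta_1(z)(Z_{ij}-z),\dots,\theta(Z_{im}),\mathcal B\},\end{aligned}\tag{2.1}$$
$$0=\sum_i\delta_i\mathcal L_{\mathcal B}\{\widetilde Y_i,\widetilde X_i,\theta(Z_{i1}),\dots,\theta(Z_{im}),\mathcal B\}.\tag{2.2}$$
The local linear expression in (2.1) occupies the $j$th position. We record the error of a solution as
$$x=(u,v,b)=\{\theta-\theta_0,\ h(\theta_1-\theta_0'),\ \mathcal B-\mathcal B_0\},$$
and write $\alpha=(u,v)^\top$ and $\|x\|_\infty=\sup_z|\alpha(z)|+|b|$.

The regularity conditions are left largely implicit in [5], so we write them out. For $s=(s_1,\dots,s_m,s_{\mathcal B})\in\mathbb R^{m+p}$, put
$$\ell(s)=\delta\mathcal L\{\widetilde Y,\widetilde X,\theta_0(Z_1)+s_1,\dots,\theta_0(Z_m)+s_m,\mathcal B_0+s_{\mathcal B}\}.$$
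Define $F(s)$ from $\mathcal F$ in the same way, without the factor $\delta$. Let $S=\nabla\ell(0)$ and $H=-\nabla^2\ell(0)$.

**(C1)** The $Z_j$ lie in a compact interval, taken to be $[0,1]$. Their densities $f_j$ and pairwise densities $f_{jk}$ are bounded, and $\theta_0\in C^2[0,1]$. The kernel $K$ is a symmetric Lipschitz density with bounded support. Rescaling $h$, we assume that it vanishes outside $[-1,1]$.

**(C2)** On a fixed ball about $0$, the derivatives of $\ell$ of orders one to three and of $F$ of orders one and two are continuous and bounded by a random variable $U\ge1$. For all $j,k$, $E(U^2|Z_j,Z_k)$ is bounded. Also $EF(0)^2<\infty$.

**(C3)** $E(S|\widetilde X,\widetilde Z)=0$ and $E(SS^\top|\widetilde X,\widetilde Z)=E(H|\widetilde X,\widetilde Z)$.

Condition (C3) consists of the usual likelihood identities under missingness at random, which [5] also uses.

### 2.2. Limiting distribution of the summary

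Define the bounded functions
$$\Omega(z)=\sum_jf_j(z)E(\delta\mathcal L_{jj\theta}|Z_j=z),\qquad a(z)=\sum_jf_j(z)E(\mathcal F_{j\theta}|Z_j=z),$$
$$d(z)=\sum_jf_j(z)E(\delta\mathcal L_{j\theta\mathcal B}|Z_j=z),\qquad q(z,t)=\sum_{j\ne k}f_{jk}(z,t)E(\delta\mathcal L_{jk\theta}|Z_j=z,Z_k=t).$$
By (C3), $\Omega\le0$. Put $Q(z,t)=q(z,t)/\Omega(t)$. We identify kernels with integral operators on $L^2[0,1]$, and $\Omega$ with multiplication by $\Omega$. The operator $\mathcal T=\Omega+q=(I+Q)\Omega$ is self-adjoint. Let the kernel $\mathcal G$ and the vector function $\theta_{\mathcal B}$ solve
$$\mathcal G=Q-Q\mathcal G,\qquad d+\mathcal T\theta_{\mathcal B}=0.\tag{2.3}$$
These are the two integral equations of [5]. The other quantities defined there are
$$\epsilon=\mathcal L_{\mathcal B}+\sum_j\mathcal L_{j\theta}\theta_{\mathcal B}(Z_j),\qquad\mathcal M_1=E(\delta\epsilon\epsilon^\top),\qquad\mathcal M_2=E\Big\{\mathcal F_{\mathcal B}+\sum_j\mathcal F_{j\theta}\theta_{\mathcal B}(Z_j)\Big\},$$
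$$C_1=-\frac a\Omega,\qquad C_2(z)=\int\frac{a(t)}{\Omega(t)}\mathcal G(t,z)\,dt,\qquad D=\sum_j\mathcal L_{j\theta}\{C_1(Z_j)+C_2(Z_j)\}.$$
The last condition makes these definitions meaningful.

**(C4)** $\Omega$ is bounded away from zero, $I+Q$ is injective on $L^2[0,1]$, and $\mathcal M_1$ is nonsingular.

By the Fredholm alternative, $I+Q$ and $\mathcal T$ are then invertible, so the equations (2.3) have unique square integrable solutions.

**Theorem 2.1.** *Let the clusters be independent and identically distributed, and let (C1)–(C4) hold. Suppose that $nh^4\to0$ and $nh^2\to\infty$. There is an $\eta>0$ such that, with probability tending to one, (2.1)–(2.2) have exactly one solution with $\|x\|_\infty\le\eta$. This solution is uniformly consistent, and the estimator computed from it satisfies*
$$n^{1/2}(\widehat\kappa_{\rm semi}-\kappa_0)=n^{-1/2}\sum_{i=1}^n\big(\mathcal F_i-\kappa_0+\mathcal M_2^\top\mathcal M_1^{-1}\delta_i\epsilon_i+\delta_iD_i\big)+o_p(1).\tag{2.4}$$
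*The left side converges in distribution to* Normal$(0,\mathcal V_\kappa)$, *where*
$$\mathcal V_\kappa=E(\mathcal F-\kappa_0)^2+\mathcal M_2^\top\mathcal M_1^{-1}\mathcal M_2+E(\delta D^2).\tag{2.5}$$

In particular, (2.4) and (2.5) hold for every sequence of solutions with $\|x\|_\infty=o_p(1)$.

**Remark 2.1.** The condition $nh^2\to\infty$ is not displayed in [5], but the conclusion is false without it. Take $m=1$, $Z$ uniform, no missing data and the Epanechnikov kernel. In the normal regression model, let $\theta_0=0$, let the true variance be one, and let $\mathcal F=\theta(Z)^2$. Then (2.4) says that $n^{1/2}\widehat\kappa_{\rm semi}=o_p(1)$.

Given the design, $\widehat\theta(Z_i)$ is a combination of the $\nu_i$ responses with $|Z_k-Z_i|\le h$, with weights summing to one. Its variance is therefore at least $1/\nu_i$. Thus $\widehat\kappa_{\rm semi}$ is a nonnegative Gaussian quadratic form with conditional mean at least $n/\sum_i\nu_i$. Since $E\nu_i\le1+2nh$, the Markov and Paley–Zygmund inequalities give $\widehat\kappa_{\rm semi}\ge\{4(1+2nh)\}^{-1}$ with probability at least $1/24$. Hence (2.4) forces $nh^2\to\infty$.

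## 3. Application to the partially linear model

Consider (1.1) with bounded covariates and a positive definite exchangeable error covariance, parametrized by its variance and correlation. Suppose that (C1) holds and that $\sum_jf_j$ is bounded away from zero. Let $\mathcal F$ be the cluster average of the normal exceedance probabilities.

Condition (C2) holds with $U$ a multiple of $1+|e|^2$, and (C3) is immediate. Also $|\Omega|$ is bounded below by a multiple of $\sum_jf_j$. The score in a direction $(u,b)$ vanishes only if the covariance components of $b$ are zero and $u(Z_j)+X_{jk}^\top b_\beta=0$ almost surely for all $j,k$. So $\mathcal T$ is injective, and (C4) holds whenever $\beta_0$ is identified.

## 4. Discussion

The expansion of $\widehat{\mathcal B}$, which is an input in [5], is here a consequence: take $\mathcal F$ to be a coordinate of $\mathcal B$. The kernel $\mathcal G$ enters only when the answer is translated into the notation of [5]. The cancellation holds at the actual bandwidth, so the boundary needs no separate expansion, and $\Omega$, $q$ and $a$ need not be continuous. As in [5], the theorem concerns the solution of the estimating equations; convergence of the iteration from a given starting value is a separate question.

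## Appendix A: Proofs

### A.1. Notation and two lemmas

Write $\mathbb P_n$ for the average over clusters. The symbol $\lesssim$ hides constants that depend only on the model and the kernel. For independent copies of a random element $\zeta$ of a separable Hilbert space, expanding the square gives
$$E\|\mathbb P_n\zeta-E\zeta\|^2\le n^{-1}E\|\zeta\|^2.\tag{A.1}$$

Let $\mathbb L=L^2([0,1];\mathbb R^2)\times\mathbb R^p$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Let $\mathbb H$ be the Hilbert space of those $x=(\alpha,b)$ with $\alpha$ absolutely continuous and
$$\|x\|^2=\int_0^1(|\alpha|^2+h^2|\alpha'|^2)+|b|^2<\infty.$$
Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. On each cell $\Delta$, integrating the derivative of $|\alpha|^2$ gives
$$\sup_\Delta|\alpha|^2\le3h^{-1}\int_\Delta(|\alpha|^2+h^2|\alpha'|^2).$$
Consequently
$$\|x\|_\infty\le3h^{-1/2}\|x\|.\tag{A.2}$$

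For a generic cluster, put $Jx=\{u(Z_1),\dots,u(Z_m),b\}$ and
$$G_j(z)=\{1,(Z_j-z)/h\}^\top,\quad K_j(z)=K_h(Z_j-z)G_j(z),\quad k_j(z)=h^{-1}1\{|Z_j-z|\le h\}.$$
Then $|K_j|+h|K_j'|\lesssim k_j$. Let $r_j(z)=\theta_0(z)+\theta_0'(z)(Z_j-z)-\theta_0(Z_j)$, so that $|r_j|+h|r_j'|\lesssim h^2$ where $k_j\neq0$. Let $s^j(x)$ be the function of $z$ obtained from $Jx$ by replacing its $j$th entry with $G_j^\top\alpha+r_j$. With subscripts on $\ell$ denoting derivatives, (2.1)–(2.2) read $\Psi_n(x)=0$, where
$$\Psi_n(x)=\mathbb P_n\Big(\sum_jK_j\,\ell_j\{s^j(x)\},\ \ell_{\mathcal B}(Jx)\Big).$$

To linearize, put
$$\Gamma s=\Big(\sum_js_jK_j,\ s_{\mathcal B}\Big),\quad H^\circ=H-{\rm diag}(H_{11},\dots,H_{mm},I_p),\quad\rho(s)=\nabla\ell(s)-S+Hs.$$
Let $\Lambda_n(z)=\mathbb P_n\sum_jH_{jj}K_j(z)G_j(z)^\top$. Such matrix functions act on $x$ by multiplying $\alpha$ and leaving $b$ fixed. Then, identically,
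$$\Psi_n(x)=\mathbb P_n\Gamma S-A_nx+R_n(x),\qquad A_n=\Lambda_n+\mathbb P_n\Gamma H^\circ J,\tag{A.3}$$
$$R_n(x)=\mathbb P_n\Big(\sum_jK_j\big[\rho_j\{s^j(x)\}-H_{jj}r_j\big],\ \rho_{\mathcal B}(Jx)\Big).$$
Write $A_h=EA_n$ and $\Lambda_h=E\Lambda_n$.

Finally, put $\Pi x=(u,0,b)$ and $\Pi_hx=(\bar u,0,b)$, where
$$\bar u(t)=\int_0^1K_h(t-z)\{u(z)+v(z)(t-z)/h\}\,dz.$$
Thus $\langle y,\Gamma s\rangle=s^\top J\Pi_hy$. Since $\int K=1$ and $\int tK(t)\,dt=0$, the approximate identity theorem shows that $\Pi_h$ and its $\mathbb L$-adjoint $\Pi_h^*$ are uniformly bounded on $\mathbb L$ and converge strongly to $\Pi$.

**Lemma A.1.** *For small $h$, $A_h$ has a uniformly bounded inverse on $\mathbb H$. There are nonrandom $y_h\in\mathbb L$ with $\|y_h\|_\infty\lesssim1$ and*
$$\langle y_h,A_hx\rangle=E\{\nabla F(0)^\top Jx\}\qquad(x\in\mathbb H).\tag{A.4}$$
*They converge in $\mathbb L$ to an element $y_0$ with $S^\top Jy_0=\mathcal M_2^\top\mathcal M_1^{-1}\delta\epsilon+\delta D$. Moreover, $E(\delta\epsilon D)=0$.*

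**Lemma A.2.** *There is an $\eta>0$ such that, with probability tending to one, $\Psi_n$ has exactly one zero $\widehat x$ with $\|\widehat x\|_\infty\le\eta$. It satisfies $\|\widehat x\|=O_p\{(nh)^{-1/2}\}$ and*
$$\mathbb P_nU|J\widehat x|^2+\sup_{\|y\|_\infty\le1}|\langle y,R_n(\widehat x)\rangle|=O_p\{(nh)^{-1}+h^2\}.\tag{A.5}$$

### A.2. Proof of Theorem 2.1

Existence, uniqueness and uniform consistency follow from Lemma A.2 and (A.2). Since $\Psi_n(\widehat x)=0$, Taylor's formula for $F$, together with (A.3) and (A.5), gives
$$\begin{aligned}\widehat\kappa_{\rm semi}&=\mathbb P_nF(J\widehat x)+\langle y_h,\Psi_n(\widehat x)\rangle\\&=\mathbb P_n\{F(0)+S^\top J\Pi_hy_h\}+\lambda_n(\widehat x)+O_p\{(nh)^{-1}+h^2\},\end{aligned}$$
where $\lambda_n(x)=\mathbb P_n\nabla F(0)^\top Jx-\langle y_h,A_nx\rangle$.

The functional $\lambda_n$ is an average of independent, identically distributed linear functionals on $\mathbb H$. They have mean zero by (A.4). Because $y_h$ is bounded, each is at most a multiple of $U\|x\|_\infty\lesssim Uh^{-1/2}\|x\|$ in absolute value. Applying (A.1) in the dual of $\mathbb H$ gives $\|\lambda_n\|=O_p\{(nh)^{-1/2}\}$, so $\lambda_n(\widehat x)=O_p\{(nh)^{-1}\}$. The bandwidth conditions say precisely that $(nh)^{-1}+h^2=o(n^{-1/2})$.

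By (C1)–(C3), the variable $S^\top J(\Pi_hy_h-y_0)$ has mean zero and variance at most a multiple of $\|\Pi_hy_h-\Pi y_0\|_2^2$, which tends to zero. Hence
$$\widehat\kappa_{\rm semi}=\mathbb P_n\{F(0)+S^\top Jy_0\}+o_p(n^{-1/2}),$$
which is (2.4). By (C3), $F(0)$ is uncorrelated with $\delta\epsilon$ and $\delta D$. These two are uncorrelated with each other by Lemma A.1. The central limit theorem gives normality with variance (2.5). ∎

### A.3. Proof of Lemma A.1

*The structure of $A_h$.* Define $N$ on $\mathbb L$ by $\langle y,Nx\rangle=E\{(Jy)^\top H^\circ Jx\}$. Then $A_h=\Lambda_h+\Pi_h^*N$, and this formula extends $A_h$ to $\mathbb L$. The first $m$ diagonal entries of $H^\circ$ vanish, so $N$ consists of the integral operator $-q$ and finite rank terms built from $d$ and a constant matrix. It is therefore compact and self-adjoint, and $\|Nx\|_\infty\lesssim\|x\|_2$.

Next,
$$\Lambda_h(z)=\int_{-z/h}^{(1-z)/h}K(t)\begin{pmatrix}1&t\\t&t^2\end{pmatrix}|\Omega(z+ht)|\,dt.$$
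For $h\le1/2$, the range of integration contains $[0,1]$ or $[-1,0]$, so $\Lambda_h(z)$ is uniformly positive definite. Differentiating $K_jG_j^\top$ gives $|\Lambda_h|+h|\Lambda_h'|\lesssim1$. Hence $\Lambda_h^{-1}$ is uniformly bounded on $\mathbb L$, on $\mathbb H$ and in the supremum norm. By Lebesgue's differentiation theorem, $\Lambda_h\to\Lambda=|\Omega|\,{\rm diag}(1,\mu)$ almost everywhere, where $\mu=\int t^2K(t)\,dt$.

*The limit operator.* Let $A=\Lambda+N$, and define $g=\{a,0,E(\mathcal F_{\mathcal B})\}$, so that $\langle g,x\rangle=E\{\nabla F(0)^\top Jx\}$. Use the coordinates $(w,v,b)$ on $\mathbb L$, where $w=u-\theta_{\mathcal B}^\top b$. Then
$$S^\top Jx=\delta\sum_j\mathcal L_{j\theta}w(Z_j)+\delta\epsilon^\top b.$$
By (C3) and (2.3), the two terms have covariance $-\int w\,(d+\mathcal T\theta_{\mathcal B})^\top b=0$. Taking $w=C_1+C_2$ proves $E(\delta\epsilon D)=0$. Using (C3) again,
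$$\langle x,Ax\rangle=E(S^\top Jx)^2+\mu\int|\Omega|v^2=-\int w\,\mathcal Tw+\mu\int|\Omega|v^2+b^\top\mathcal M_1b,$$
$$\langle g,x\rangle=\int aw+\mathcal M_2^\top b.$$
In these coordinates the self-adjoint operator $A$ is block diagonal with invertible blocks. Thus $y_0=A^{-1}g$ exists and has coordinates $(-\mathcal T^{-1}a,\,0,\,\mathcal M_1^{-1}\mathcal M_2)$. By (2.3), $\mathcal T^{-1}=\Omega^{-1}(I-\mathcal G)$. Taking adjoints gives
$$-\mathcal T^{-1}a=-(I-\mathcal G^*)(a/\Omega)=C_1+C_2,$$
which proves the formula for $S^\top Jy_0$.

*Inversion.* Strong convergence becomes norm convergence after composition on the right with a compact operator. Therefore
$$\Lambda_h^{-1}A_h=I+\Lambda_h^{-1}\Pi_h^*N\ \longrightarrow\ I+\Lambda^{-1}N=\Lambda^{-1}A$$
in operator norm on $\mathbb L$. For small $h$, it follows that $A_h^{-1}$ exists and is uniformly bounded on $\mathbb L$. It also follows that $(A_h^*)^{-1}=\Lambda_h^{-1}\{(\Lambda_h^{-1}A_h)^{-1}\}^*$ converges strongly to $A^{-1}$. So $y_h=(A_h^*)^{-1}g$ satisfies (A.4) and tends to $y_0$. The identity $y_h=\Lambda_h^{-1}(g-N\Pi_hy_h)$ shows that $\|y_h\|_\infty\lesssim1$.

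Finally, Young's convolution inequality gives $\|\Pi_h^*x\|\lesssim\|x\|_2$. If $y\in\mathbb H$ and $x=A_h^{-1}y$, then $x=\Lambda_h^{-1}(y-\Pi_h^*Nx)$. Hence $x\in\mathbb H$ and $\|x\|\lesssim\|y\|+\|x\|_2\lesssim\|y\|$. ∎

### A.4. Proof of Lemma A.2

*Step 1: the averages.* We have $\|\Gamma s\|\lesssim h^{-1/2}|s|$ and $|Jx|\lesssim h^{-1/2}\|x\|$. Also $E\Gamma S=0$ by (C3), so (A.1) gives
$$\|\mathbb P_n\Gamma S\|=O_p\{(nh)^{-1/2}\}.\tag{A.6}$$

The operator $\Gamma H^\circ J$ on $\mathbb H$ has rank at most $m+p$, so its Hilbert–Schmidt norm is at most a multiple of $U/h$. By (A.1), its average is within $O_p\{(nh^2)^{-1/2}\}$ of its mean in that norm.

Each column of $H_{jj}K_jG_j^\top$ has $\mathbb H$-norm at most a multiple of $Uh^{-1/2}$. By (A.1), the columns of $\Lambda_n-\Lambda_h$ have $\mathbb H$-norm $O_p\{(nh)^{-1/2}\}$. By (A.2) and the product rule, passing to the supremum norm or to the norm as a multiplier on $\mathbb H$ costs a factor $h^{-1/2}$. Altogether,
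$$\|A_n-A_h\|_{\mathbb H\to\mathbb H}+\sup_z|\Lambda_n(z)-\Lambda_h(z)|=O_p\{(nh^2)^{-1/2}\}=o_p(1).\tag{A.7}$$

For each cell $\Delta$, the average $\mathbb P_nU1\{Z_j\in\Delta\}$ has mean $O(h)$ and variance $O(h/n)$. Apply Chebyshev's inequality and sum over the cells. Outside an event of probability $O\{(nh^2)^{-1}\}$, all these averages are at most a fixed multiple of $h$. From now on we exclude that event. The cell inequality preceding (A.2) then gives
$$\sup_z\mathbb P_nUk_j(z)\lesssim1,\qquad\mathbb P_nU\lesssim1,\qquad\mathbb P_nU|Jx|^2\lesssim\|x\|^2\quad(x\in\mathbb H).\tag{A.8}$$

*Step 2: the remainder.* For functions $w^j(z)$ that may depend on the cluster, put
$$[w]^2=\sum_j\int\mathbb P_nUk_j(z)|w^j(z)|^2\,dz.$$
By Cauchy–Schwarz and (A.8), the function $\sum_j\mathbb P_nUk_j|w^j|$ has $L^2$ norm at most a multiple of $[w]$. With primes denoting derivatives in $z$, the definition of $s^j$ and (A.8) give
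$$[s(x)-s(y)]+h[s(x)'-s(y)']\lesssim\|x-y\|,\qquad[s(0)]+h[s(0)']\lesssim h^2.\tag{A.9}$$

Take $\eta$ small and $h\le\eta$. Let $x,y\in\mathbb H$ satisfy $\|x\|_\infty,\|y\|_\infty\le\eta$. Where $k_j\ne0$, the vectors $s=s^j(x)$ and $\bar s=s^j(y)$ have length $O(\eta)$, so (C2) applies. Since $\rho(0)=0$, $\nabla\rho(0)=0$ and $|\nabla^2\rho|\lesssim U$,
$$|\rho(s)|\lesssim U|s|^2,\qquad|\rho(s)-\rho(\bar s)|\lesssim U\eta|s-\bar s|,$$
$$|\{\rho(s)-\rho(\bar s)\}'|\lesssim U\{\eta|s'-\bar s'|+\|x-y\|_\infty|\bar s'|\}.$$
Insert these bounds into $R_n$, and use $|K_j|+h|K_j'|\lesssim k_j$ and (A.9). For the parametric component, use (A.8). We obtain $\|R_n(0)\|\lesssim h^2$ and
$$\|R_n(x)-R_n(y)\|\lesssim\eta\|x-y\|+\|x-y\|_\infty(\|y\|+h^2),\tag{A.10}$$
$$\sup_{\|\bar y\|_\infty\le1}|\langle\bar y,R_n(x)\rangle|\lesssim[s(x)]^2+h^2+\mathbb P_nU|Jx|^2\lesssim\|x\|^2+h^2.\tag{A.11}$$

*Step 3: the contraction.* The zeros of $\Psi_n$ in $\mathbb H$ are the fixed points of
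$$\varphi(x)=x+A_h^{-1}\Psi_n(x)=A_h^{-1}\{\mathbb P_n\Gamma S-(A_n-A_h)x+R_n(x)\}.$$
Let $\mathbb B=\{y:\|y\|\le\eta h^{1/2}/3\}$. By (A.2), its elements have $\|y\|_\infty\le\eta$, and for $y\in\mathbb B$ the right side of (A.10) is at most a multiple of $\eta\|x-y\|$. Fix $\eta$ small enough. By Lemma A.1 and (A.7), with probability tending to one,
$$\|\varphi(x)-\varphi(y)\|\le\tfrac12\|x-y\|\qquad(y\in\mathbb B,\ x\in\mathbb H,\ \|x\|_\infty\le\eta).\tag{A.12}$$
By (A.6) and the bandwidth conditions,
$$\|\varphi(0)\|=O_p\{(nh)^{-1/2}+h^2\}=O_p\{(nh)^{-1/2}\}=o_p(h^{1/2}).$$
So, with probability tending to one, $\varphi$ is a contraction of $\mathbb B$ into itself. Its fixed point $\widehat x$ satisfies $\|\widehat x\|\le2\|\varphi(0)\|$. Now (A.8) and (A.11) give (A.5).

*Step 4: uniqueness.* By (A.12), $\widehat x$ is the only zero in $\mathbb H$ with $\|x\|_\infty\le\eta$. It remains to show that every zero $x$ with $\|x\|_\infty\le\eta$ belongs to $\mathbb H$.

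Hold the vectors $Jx$ fixed, and write the local equation as $\psi\{z,\alpha(z)\}=0$. On the disc $|\beta|\le\eta$, the function $\psi(z,\beta)$ is Lipschitz in $z$, uniformly in $\beta$. By (C2), (A.7) and (A.8), the matrix $-\partial\psi/\partial\beta$ differs from $\Lambda_h(z)$ by $O(\eta)+o_p(1)$, uniformly in $x$, $z$ and $\beta$. If $\eta$ was chosen small enough, it is thus uniformly positive definite with probability tending to one. Then
$$|\alpha(z)-\alpha(t)|\lesssim|\psi\{z,\alpha(t)\}-\psi\{z,\alpha(z)\}|=|\psi\{z,\alpha(t)\}-\psi\{t,\alpha(t)\}|.$$
Hence $\alpha$ is Lipschitz, and $x\in\mathbb H$. ∎
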